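\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[sort,comma]{natbib}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cond}[thm]{Condition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{{\cal E}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cR}{\overline{\cal R}}
\newcommand{\lost}{\mathfrak m}

\title{\Large \sc The Price of Non-Tightness in Inventory Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper \cite{hsz:ex} constructs, for one drifted Brownian motion inventory model, a policy of finite long-term average cost whose average expected ordering measures are not tight. We study when this happens, and what it costs, for one-dimensional diffusion models with the usual boundary behaviour, an inf-compact holding cost and a positive fixed cost per order. Let $J^*$ be the optimal cost, $C(y,z)$ the expected cost of one $(y,z)$ ordering cycle and $\kappa$ the lower limit of $C$ at infinity. Optimal policies always have tight ordering measures, but when $\kappa<\infty$ any prescribed mass $m$ can be lost at cost $J^*+\kappa m$. We give three conditions at the upper boundary, the simplest being that an empty order is the cheapest order to a given level. Under any one of them this cost is the least possible, finite cost forces tightness exactly when $C$ is inf-compact, and all limit points of the measures are identified. Some such condition is needed, because mass can also be lost through rare stockpiles. For drifted Brownian motion with fixed plus proportional ordering costs, a positive minimum order quantity and holding cost $2|x|^\beta$, finite cost forces tightness if and only if $\beta\ge1$.
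\end{abstract}

\section{Introduction}
This paper determines the extent of a phenomenon discovered in \cite{hsz:ex}. An inventory level $X$ takes values in an interval $\cE$ and, between orders, evolves as the diffusion
\begin{equation}\label{dyn}
dX_0(t)=\mu(X_0(t))\,dt+\sigma(X_0(t))\,dW(t),\qquad X_0(0)=x_0.
\end{equation}
An ordering policy $(\tau,Y)$ consists of stopping times $\tau_1\le\tau_2\le\cdots$ tending to infinity and order sizes $Y_k\ge0$, with $Y_k$ known at time $\tau_k$. Order $k$ raises the level from $y_k$ to $z_k=y_k+Y_k$, so $(y_k,z_k)$ belongs to $\cR=\{(y,z)\in\cE^2:y\le z\}$. As in \cite{hsz:ex}, several orders may share an instant, and orders of size $0$ are charged.

Write $\nu(f)$ for $\int f\,d\nu$. The average expected occupation and ordering measures are given by
$$\mu_{0,t}(f)=\frac1t\,\EE\int_0^t f(X(s))\,ds,\qquad
\mu_{1,t}(f)=\frac1t\,\EE\sum_{k=1}^\infty I_{\{\tau_k\le t\}}f(y_k,z_k).$$
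For a holding/back-order cost rate $c_0\ge0$ and an ordering cost $c_1\ge k_1>0$, the long-term average cost is
$$J_0(\tau,Y)=\limsup_{t\to\infty}\,[\mu_{0,t}(c_0)+\mu_{1,t}(c_1)].$$

These measures are the basis of the weak convergence method of \cite{hsz:18}, which is carried over to random supplies in \cite{hsz:24}. Finite cost makes $\{\mu_{0,t}\}$ tight if $c_0$ is inf-compact, and it makes $\{\mu_{1,t}\}$ tight if $c_1$ is inf-compact. The standard ordering costs do not have the latter property. The main theorem of \cite{hsz:ex}, which also appears in Appendix~C of the arXiv version of \cite{hsz:18}, shows that tightness can then fail. It treats $X_0(t)=W(t)-t$, $c_0(x)=2|x|$ and $c_1(y,z)=k_1+z-y$, and exhibits a policy of cost at most $3k_1+5$ whose ordering measures lose mass at least $\frac12$. We know of no other result on the question.

To make the question quantitative, define the {\em lost mass}\/ of a policy and the least cost of losing mass $m$ by
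\begin{gather*}
\lost(\tau,Y)=\inf_{\Gamma\subset\cR\text{ compact}}\ \limsup_{t\to\infty}\mu_{1,t}(\Gamma^c),\\
V(m)=\inf\{J_0(\tau,Y):\lost(\tau,Y)\ge m\}.
\end{gather*}
Thus $\{\mu_{1,t}\}$ is tight as $t\to\infty$ exactly when $\lost(\tau,Y)=0$. The earlier theorem gives an upper bound on $V(\frac12)$ in one model.

The purpose of this paper is to compute $V$. For the diffusion models of Condition~\ref{model} that satisfy any one of the alternatives in Condition~\ref{upper}, Theorem~\ref{main} shows that
$$V(m)=J^*+\kappa m,$$
where $J^*$ is the optimal cost and $\kappa$ is the lower limit at infinity of the expected cost of one ordering cycle. It also gives a necessary and sufficient condition for finite cost to imply tightness, and describes all limit points of the measures. Theorem~\ref{rare} shows that the formula can fail without Condition~\ref{upper}. It finds the correct formula for a class of sublinear holding costs. For holding costs that are nondecreasing near a natural upper boundary, it characterizes the models in which $V(m)=J^*+\kappa m$ for every ordering cost.

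Several ingredients come from earlier work. Placing many small orders at a high level is the idea of \cite{hsz:ex}. The cycle formulas and the function $F_0$ below are from \cite{hsz:17}. Passing to the limit in Dynkin's formula follows \cite{kurt:01} and \cite{hsz:18}. Combining policies by time sharing is standard for controlled Markov chains \citep{altm:93}, and keeping account of mass at infinity is the viewpoint of \cite{lion:84}. The case $m=0$ is the familiar identification of the optimal cost, obtained under other hypotheses in \cite{hsz:18}. Our contribution concerns $m>0$.

We first illustrate the results with drifted Brownian motion. General diffusions are treated in Section~\ref{sec-general} and rare stockpiles in Section~\ref{sec-rare}.

\section{Drifted Brownian Motion Example}
Let $X_0(t)=W(t)-t$, fix $\beta>0$ and a minimum order quantity $q_0\ge0$, and set
$$c_0(x)=2|x|^\beta,\qquad
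c_1(y,z)=\begin{cases}k_1+z-y,& z-y\ge q_0,\\ \infty,& z-y<q_0.\end{cases}$$
The model of \cite{hsz:ex} has $\beta=1$ and $q_0=0$. We describe informally two ways of losing mass.

The first uses small orders. Follow the optimal $(s,S)$ policy for a long time $L$, raise the stock to a high level, place about $mL$ tiny orders there, and let the stock run down. The cost of the trip up and down does not grow with $L$. In the limit only the fixed costs of the tiny orders are added to $J^*$.

A minimum order quantity rules this out, but leaves a second possibility. At the end of the $n^{\rm th}$ cycle, with probability proportional to $1/N_n$, place $N_n$ orders of size $q_0$. The expected number of extra orders per cycle is constant. The stockpile adds an amount of order $N_n^{\beta-1}$ to the expected holding cost rate, and these amounts are summable if $\beta<1$ and $N_n$ grows quickly.

The next result says that these two methods cannot be improved.

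\begin{prop}\label{bm}
In this model, for every $m>0$,
$$V(m)=\begin{cases}
J^*+k_1m,& q_0=0,\\
J^*+(k_1+q_0)m,& q_0>0,\ \beta<1,\\
\infty,& q_0>0,\ \beta\ge1,
\end{cases}$$
and the finite values are attained.
\end{prop}

\begin{proof}
We apply the theorems below, in their notation. Here $S'(x)=e^{2x}$, $M(dx)=e^{-2x}dx$ and both boundaries are natural, so Condition~\ref{model} holds. If $q_0=0$, then $\kappa=k_1$ and Condition~\ref{upper}(i) holds. If $q_0>0$, then $\kappa=\infty$, because $g_0'(x)=2\int_0^\infty c_0(x+v)e^{-2v}\,dv\to\infty$ as $|x|\to\infty$. For $\beta\ge1$, Condition~\ref{upper}(iii) holds. Theorem~\ref{main} therefore gives the first and third cases, and Theorem~\ref{rare}(a) gives the second.
\end{proof}

In the model of \cite{hsz:ex}, then, non-tightness occurs at every cost above the optimum and never at the optimum. Any positive minimum order quantity removes it from that model, but not from the model with $\beta<1$.

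\section{General Diffusion Models}\label{sec-general}
Let $\mu$ and $\sigma>0$ be continuous on $\cI=(a,b)$, and let $x_0\in\cI$. The scale function and speed measure on $\cI$ are given by $S'(x)=\exp(-\int_{x_0}^x2\mu/\sigma^2)$ and $M(dx)=dx/(\sigma^2(x)S'(x))$. The generator is $A=\frac12\frac{d}{dM}\frac{d}{dS}$. For the boundary classification see Chapter~15 of \cite{karl:81}.

\begin{cond}\label{model}\
\begin{description}
\item[(a)] $S(a+)>-\infty$, $S(b-)=\infty$, and infinite endpoints are natural. The state space $\cE$ consists of $\cI$ and the endpoints that are not natural. An exit boundary $a$ is absorbing. A regular boundary $a$ is reflecting or sticky, with $0\le M(\{a\})<\infty$.
\item[(b)] $c_0:\cE\to[0,\infty)$ is continuous and inf-compact, and $\int_{x_0}^b(1+c_0)\,dM<\infty$.
\item[(c)] $c_1:\cR\to[k_1,\infty]$ is lower semicontinuous, with $k_1>0$. From each level in $\cE$, each other level can be reached or exceeded by finitely many orders of finite cost.
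\end{description}
\end{cond}

Part (a) describes the dynamics of \cite{hsz:18}; the boundary $b$ is either natural or entrance. Infinite values of $c_1$ represent forbidden orders.

Set $Bf(y,z)=f(z)-f(y)$ and, for a function $w$ on $\cE$,
$$g[w](x)=2\int_{x_0}^x\int_{(u,b)}w\,dM\,dS(u),\qquad Gw=Bg[w].$$
Put $g_0=g[c_0]$ and $\zeta=g[1]$. Both are finite, continuous and nondecreasing on $\cE$. By the boundary classification, $\zeta$ is unbounded at an endpoint exactly when that endpoint is natural, and $M(\cI)=\infty$ unless $a$ is regular. The operator $G$ has the kernel $2[S(z\wedge v)-S(y\wedge v)]M(dv)$ on $\cI$. If $T_y$ is the time at which $X_0$ hits $y$, then for $w\ge0$
\begin{equation}\label{green}
\EE_z\int_0^{T_y}w(X_0(s))\,ds=Gw(y,z),\qquad (y,z)\in\cR.
\end{equation}
This is Proposition~2.5 of \cite{hsz:17}, extended to the endpoints by monotone limits.

A {\em $(y,z)$-cycle}\/ starts at $y$, orders up to $z$ and ends on returning to $y$. By \eqref{green} its mean length is $B\zeta(y,z)$ and its mean cost is
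$$C(y,z)=c_1(y,z)+Bg_0(y,z).$$
Let $F_0=C/B\zeta$, with $F_0=\infty$ on the diagonal, and let $F_0^*=\inf F_0$. Without orders, the process has the stationary law $\pi=M/M(\cE)$ if $a$ is regular and $\pi=\delta_a$ if $a$ is exit. If $a$ is natural, all terms containing $\pi$ are to be omitted. Define
$$J^*=\min\{F_0^*,\pi(c_0)\},\qquad
\kappa=\sup_{\Gamma\subset\cR\text{ compact}}\ \inf_{\Gamma^c}C.$$
Since $C$ is lower semicontinuous, $\kappa=\infty$ if and only if $C$ is inf-compact. We use the convention $0\cdot\infty=0$.

\begin{defn}
Let $\mu_0$ be a probability measure on $\cE$, $\mu_1$ a finite measure on $\cR$, and $0\le m<\infty$. We call $(\mu_0,\mu_1,m)$ a {\em limit triple}\/ of a policy if, along some sequence $t_n\to\infty$,
$$\mu_{0,t_n}\to\mu_0\text{ weakly},\quad \mu_{1,t_n}\to\mu_1\text{ vaguely},\quad \mu_{1,t_n}(\cR)\to\mu_1(\cR)+m.$$
The pair $(\mu_0,\mu_1)$ is {\em balanced}\/ if $\mu_0=\mu_1G+p\pi$ for some $p\ge0$, where $(\mu_1G)(w)=\mu_1(Gw)$. Its cost is $\cJ(\mu_0,\mu_1)=\mu_0(c_0)+\mu_1(c_1)$.
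\end{defn}

Near $a$ the stock must run down before it can be ordered up, so holding costs are paid in advance. Near $b$ they are paid after the order, and possibly much later. For this reason the sharp lower bound needs a hypothesis at $b$ only. For $x\ge x_0$ put
$$U(x)=\EE_x\int_0^{T_{x_0}}e^{-s}c_0(X_0(s))\,ds.$$

\begin{cond}\label{upper}
Either $b$ is an entrance boundary or one of the following holds.
\begin{description}
\item[(i)] $c_1(y,z)\ge c_1(z,z)$ whenever $y\le z$ are near $b$.
\item[(ii)] $c_0$ is nondecreasing near $b$, and $g_0(x)=O(U(x))$ as $x\to b$.
\item[(iii)] $b=\infty$ and $c_1(y,z)=K(z-y)$ for some function $K$. Moreover $\mu\le0$ near $\infty$, $\liminf_{x\to\infty}c_0(x)/x>0$, and $\lambda=\lim_{x\to\infty}c_0(x)/|\mu(x)|$ exists in $[0,\infty]$.
\end{description}
\end{cond}

Alternative (i) is a standing assumption of \cite{hsz:17} and holds for fixed plus proportional costs. Alternative (ii) places no restriction on $c_1$. We now state the main result.

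\begin{thm}\label{main}
Assume Condition~\ref{model}.
\begin{description}
\item[(a)] Every policy satisfies $J_0(\tau,Y)\ge J^*+k_1\lost(\tau,Y)$.
\item[(b)] Let $m\ge0$ and $\kappa m<\infty$. There is a policy of cost $J^*+\kappa m$ for which $\mu_{0,t}$ converges weakly and $\mu_{1,t}(\Gamma^c)\to m$ for all sufficiently large compact $\Gamma$. The cost and these limits are also the almost sure limits of the sample path averages. If $c_1$ is finite and continuous, all orders can be taken to have positive size.
\end{description}
In particular $J^*$ is the optimal cost, and optimal policies have tight ordering measures. If Condition~\ref{upper} also holds, then:
\begin{description}
\item[(c)] $V(m)=J^*+\kappa m$ for all $m\ge0$. Hence every policy of finite cost has tight ordering measures if and only if $c_1+Bg_0$ is inf-compact.
\item[(d)] Let $j<\infty$. Then $(\mu_0,\mu_1,m)$ is a limit triple of some policy of cost at most $j$ if and only if $(\mu_0,\mu_1)$ is balanced and $\cJ(\mu_0,\mu_1)+\kappa m\le j$.
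\end{description}
\end{thm}

\begin{proof}
The proof is assembled from the results that follow. Consider a policy of finite cost. By Proposition~\ref{balance}, its limit triples have balanced pairs, and one of them has $m\ge\lost(\tau,Y)$. By Lemma~\ref{basic}, a balanced pair costs at least $J^*$. Proposition~\ref{lower}, applied to a function $w$ that vanishes on $[x_0,b)$, now gives (a). Part (b) is Proposition~\ref{realize} for the optimal pair of Lemma~\ref{basic}.

Under Condition~\ref{upper}, Propositions~\ref{lower} and~\ref{collect} give $J_0(\tau,Y)\ge\cJ(\mu_0,\mu_1)+\kappa m$ for every limit triple. Together with Proposition~\ref{realize}, this proves (c) and (d).
\end{proof}

We begin with the behaviour of cycles near the boundaries. For a function $f\ge0$ on $\cR$ and an endpoint $e$, let $\ell_e(f)=\liminf_{(y,z)\to(e,e)}f(y,z)$ if $e$ is natural, and $\ell_e(f)=\infty$ otherwise. Set $\ell(f)=\min\{\ell_a(f),\ell_b(f)\}$.

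\begin{lem}\label{basic}
The function $g_0$ is unbounded at natural endpoints, and $\kappa=\ell(C)$. If a sequence in $\cR$ leaves every compact set while $C$ stays bounded, then $B\zeta\to0$ along it. The infimum $F_0^*$ is finite and attained. Every balanced pair costs at least $J^*$, with equality for a pair in which $\mu_1$ is zero or is carried by one point off the diagonal.
\end{lem}

\begin{proof}
We have $dg_0=h\,d\zeta$, where $h(u)=\int_u^bc_0\,dM/M((u,b))$. At a natural endpoint $c_0\to\infty$, and hence $h\to\infty$; at $a$ this uses $M(\cI)=\infty$. Thus $g_0$ is unbounded there. A sequence that leaves every compact set with $Bg_0$ bounded can therefore accumulate only at $(a,a)$ or $(b,b)$, which gives $\kappa=\ell(C)$.

Given $L$, choose a compact interval $Q\subset\cE$ with $h\ge L$ off $Q$. If $[y,z]$ misses $Q$, then $Bg_0\ge LB\zeta$. In every case $Bg_0\ge L(B\zeta-\int_Qd\zeta)$, and $B\zeta\to\infty$ if $(y,z)$ leaves every compact set while $[y,z]$ meets $Q$. Hence $Bg_0/B\zeta\to\infty$ at infinity, off the diagonal. This proves the second claim and shows that the lower semicontinuous function $F_0$ is inf-compact. By Condition~\ref{model}(c) it is finite somewhere, so it has a minimizer $(y^*,z^*)$.

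A balanced pair satisfies $\mu_1(B\zeta)+p=1$ and $\cJ=\mu_1(C)+p\pi(c_0)$, so $\cJ\ge J^*$. Equality holds for $(\pi,0)$ or for $(\mu_1G,\mu_1)$ with $\mu_1=\delta_{(y^*,z^*)}/B\zeta(y^*,z^*)$.
\end{proof}

Until Proposition~\ref{realize} we fix a policy of finite cost $J_0$. The expected number of orders in each bounded time interval is then finite. Let $f$ belong to the domain of the generator of $X_0$ on $C_b(\cE)$, so that $f$ and $Af$ are bounded and continuous. Dynkin's formula, applied between consecutive orders, gives
\begin{equation}\label{dynkin}
t^{-1}\{\EE[f(X(t))]-f(x_0)\}=\mu_{0,t}(Af)+\mu_{1,t}(Bf).
\end{equation}
The lower bounds use nothing else about the policy.

Let $\cE^\circ=\cE\setminus\{a\}$ if $a$ is exit and $\cE^\circ=\cE$ otherwise, and put $\Psi=\{\psi\in C_c(\cE^\circ):M(\psi)=0\}$. For $\psi\in\Psi$, the function $f=g[\psi]$ is bounded, satisfies $Af=-\psi$, and is constant near each endpoint outside $\cE^\circ$. It satisfies $\frac{df}{dS}(a+)=2M(\{a\})Af(a)$ at a regular $a$, and $\frac{df}{dS}(b-)=0$ at an entrance $b$. Hence \eqref{dynkin} applies to it; see Section~II.1 of \cite{boro:02}.

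The first consequence bounds the holding cost that orders commit the manager to.

\begin{lem}\label{commit}
Let $w$ be lower semicontinuous on $\cI$ and zero on $\cE\setminus\cI$, with $0\le w\le1+c_0$. Then
\begin{equation}\label{key}
\mu_{1,t}(Gw)\le\mu_{0,t}(w)+t^{-1}\EE\big[g[w](X(t))^+\big],\qquad t>0.
\end{equation}
\end{lem}

\begin{proof}
By monotone convergence we may assume $w\in C_c(\cI)$. Take $x_1\in(a,x_0)$ below the support of $w$, and a function $\psi_0\ge0$ in $C_c((a,x_1))$ with $M(\psi_0)=1$. Put $f=g[w-M(w)\psi_0]$. Then $f$ is nondecreasing and agrees with $g[w]$ above $x_1$. It follows that $f\le g[w]^+$ and $Bf(y,z)\ge Gw(y\vee x_1,z\vee x_1)$. Also $Af\ge-w$ and $f(x_0)=0$. Apply \eqref{dynkin} and let $x_1\downarrow a$.
\end{proof}

Next we show that no mass is lost through orders that join the centre of the state space to a boundary.

\begin{lem}\label{long}
For each compact interval $Q\subset\cE$ and $\epsilon>0$, there is a compact interval $Q'$ with $Q\subset Q'\subset\cE$ such that the set
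$$\Lambda=\{(y,z)\in\cR:[y,z]\cap Q\ne\emptyset,\ [y,z]\not\subset Q'\}$$
satisfies $\limsup_{t\to\infty}\mu_{1,t}(\Lambda)\le\epsilon$.
\end{lem}

\begin{proof}
We may assume $Q=[l_0,r_0]$ with $l_0<r_0$. Write $Q'=[l,r]$, taking $l=a$ if $a\in\cE$ and $r=b$ if $b\in\cE$. For $w=I_{(a,r)}$ the function $g[w]$ is bounded above, so \eqref{key} gives $\limsup_t\mu_{1,t}(Gw)\le1$.

An order in $\Lambda$ has either $y\le r_0$ and $z>r$, or $y<l$ and $z\ge l_0$. In these two cases $Gw(y,z)$ is at least
$$2\int_{r_0}^rM((u,r))\,dS(u)\qquad\text{and}\qquad 2\int_l^{l_0}M((u,r))\,dS(u),$$
respectively. The first integral tends to infinity as $r$ tends to a natural $b$. The second does so as $l$ tends to a natural $a$, since $\zeta(a+)=-\infty$ and $S(a+)>-\infty$. Choose first $r$ and then $l$ so that $Gw\ge1/\epsilon$ on $\Lambda$.
\end{proof}

It follows that the lost mass leaves no trace in the relation between the limit measures.

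\begin{prop}\label{balance}
The policy has a limit triple with $m\ge\lost(\tau,Y)$. In each of its limit triples, the pair $(\mu_0,\mu_1)$ is balanced.
\end{prop}

\begin{proof}
Take $\chi_n\in C_c(\cR)$ with $0\le\chi_n\uparrow1$, and $t_n\to\infty$ with $\mu_{1,t_n}(1-\chi_n)\ge\lost(\tau,Y)-1/n$. Since $c_0$ is inf-compact and $c_1\ge k_1$, a subsequence defines a limit triple. It satisfies $\mu_1(1-\chi_j)+m\ge\lost(\tau,Y)$ for every $j$, which proves the first claim.

Now consider any limit triple. For $0\le w\in C_c(\cI)$ the function $g[w]$ is bounded above, so \eqref{key} yields $\mu_1(Gw)\le\mu_0(w)$. Hence $\nu=\mu_0-\mu_1G$ is a finite nonnegative measure.

For $\psi\in\Psi$, the function $G\psi$ is bounded and continuous. It vanishes when $[y,z]$ misses a compact interval containing the support of $\psi$. By Lemma~\ref{long}, $\mu_{1,t_n}(G\psi)\to\mu_1(G\psi)$, and \eqref{dynkin} then gives $\nu(\psi)=0$. So $\nu$ is a multiple of $M$ on $\cE^\circ$. If $a$ is natural or exit, then $M(\cE^\circ)=\infty$ and the multiple is $0$. In all cases $\nu=p\pi$.
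\end{proof}

We now charge the lost orders for the holding costs that they cause. Call a continuous function $w$ on $\cE$ {\em collectable}\/ if $0\le w\le c_0$, $w=c_0$ near $a$, and
\begin{equation}\label{coll}
\int_0^t\EE\big[g[w](X(s))^+\big]\,ds=O(t)\qquad\text{as }t\to\infty.
\end{equation}
Requirement \eqref{coll} is automatic if $w$ vanishes on $[x_0,b)$, since then $g[w]^+=0$.

\begin{prop}\label{lower}
If $w$ is collectable, then $\ell_a(c_1+Gw)=\ell_a(C)$, and every limit triple satisfies
$$J_0\ge\cJ(\mu_0,\mu_1)+m\,\ell(c_1+Gw).$$
\end{prop}

\begin{proof}
Let $t_n$ be the times defining the triple. We first show that, for every lower semicontinuous $f\ge0$,
\begin{equation}\label{fatou}
\liminf_{n\to\infty}\mu_{1,t_n}(f)\ge\mu_1(f)+m\,\ell(f).
\end{equation}
Let $\theta\ge0$ be finite, with $\theta<\ell(f)$ or $\theta=0$. Choose a compact interval $Q$ such that $f(y,z)\ge\theta$ whenever $[y,z]$ misses $Q$. Take $Q'$ and $\Lambda$ from Lemma~\ref{long}, and $\chi\in C_c(\cR)$ with $0\le\chi\le1$ and $\chi=1$ on $\cR\cap(Q')^2$. Then $f\ge\chi f+\theta(1-\chi)-\theta I_\Lambda$, so the left side of \eqref{fatou} is at least $\mu_1(\chi f)+\theta(m-\epsilon)$. Let $\chi\uparrow1$, $\epsilon\downarrow0$ and $\theta\uparrow\ell(f)$ to obtain \eqref{fatou}.

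Now let $Q\subset\cE$ be any compact interval containing the endpoints that belong to $\cE$, and set $w_Q=wI_{Q^c}$. Near a natural $b$ we have $Gw_Q=Gw$. If $a$ is natural, then $\int_u^bc_0\,dM\to\infty$ as $u\to a$, while $\int_u^bw\,dM$ and $\int_u^bw_Q\,dM$ differ from this integral by bounded amounts. The ratios of $Gw_Q$, $Gw$ and $Bg_0$ therefore tend to $1$ at $(a,a)$. Consequently $\ell_a(c_1+Gw)=\ell_a(C)$ and $\ell(c_1+Gw_Q)=\ell(c_1+Gw)$.

The last term of \eqref{key} need not be small at time $t_n$, so we wait a little longer. By \eqref{coll} there are $s_n\in[t_n,t_n+\sqrt{t_n}\,]$ with $\EE[g[w](X(s_n))^+]=O(\sqrt{t_n})$. The expected cost incurred up to time $s_n$ is at least
$$t_n\mu_{0,t_n}(c_0I_Q)+t_n\mu_{1,t_n}(c_1)+s_n\mu_{0,s_n}(w_Q).$$
By \eqref{key} at time $s_n$, and since $t\mu_{1,t}$ increases with $t$,
$$s_n\mu_{0,s_n}(w_Q)\ge t_n\mu_{1,t_n}(Gw_Q)-O(\sqrt{t_n}).$$
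Divide by $s_n$, note that $s_n/t_n\to1$, and apply \eqref{fatou} to $f=c_1+Gw_Q$. This gives
$$J_0\ge\mu_0(c_0I_{{\rm int}\,Q})+\mu_1(c_1)+m\,\ell(c_1+Gw),$$
with the interior taken in $\cE$. Finally let $Q\uparrow\cE$.
\end{proof}

The role of Condition~\ref{upper} is to supply enough collectable functions.

\begin{prop}\label{collect}
Under Condition~\ref{upper}, the supremum of $\ell(c_1+Gw)$ over collectable $w$ equals $\kappa$. In case {\rm (iii)},
$$\ell_b(C)=\inf_{q\ge0}\{K(q)+\lambda q\}.$$
\end{prop}

\begin{proof}
Always $c_1+Gw\le C$. By Lemma~\ref{basic} and Proposition~\ref{lower}, it suffices to show that $\sup_w\ell_b(c_1+Gw)\ge\ell_b(C)$ when $b$ is natural. Below, $L$ denotes a finite constant.

In case (i), take $w$ vanishing on $[x_0,b)$. Since $C(z,z)=c_1(z,z)$, we have $\ell_b(c_1)\ge\ell_b(C)$.

In case (ii), we show that $c_0$ itself is collectable. Let $c_0$ be nondecreasing on $[r,b)$, where $r\ge x_0$. Put $\tilde c(x)=c_0(x\vee r)$ and $\gamma(s)=\EE[\tilde c(X(s))]$. Since $\tilde c\le c_0+c_0(r)$ and the cost is finite, $\int_0^t\gamma(s)\,ds\le L(1+t)$. The resolvent
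$$u_j(x)=\EE_x\int_0^\infty e^{-s}\,(\tilde c\wedge j)(X_0(s))\,ds$$
lies in the domain of the generator, and $Au_j=u_j-\tilde c\wedge j$. It is nondecreasing, because two copies of $X_0$ can be coupled to coincide once they meet. Thus $Bu_j\ge0$. By \eqref{dynkin}, the bounded function $\phi(s)=\EE[u_j(X(s))]$ satisfies $d\phi\ge(\phi-\gamma)\,ds$. Hence $\phi(s)\le\int_0^\infty e^{-v}\gamma(s+v)\,dv$. With $u=\lim_ju_j$ we obtain
$$\int_0^t\EE[u(X(s))]\,ds\le\int_0^\infty e^{-v}L(1+t+v)\,dv=O(t).$$
On $[x_0,b)$ the function $c_0-\tilde c$ is bounded above, and therefore so is $U-u$. Hypothesis (ii) now gives $g_0^+=O(1+u)$, and \eqref{coll} follows.

In case (iii), $S'$ is eventually nondecreasing. If it were bounded, then $S(x)=O(c_0(x))$ as $x\to\infty$. This would give $\zeta(b-)=2\int_{x_0}^\infty[S(v)-S(x_0)]\,M(dv)<\infty$, although $b$ is natural. So $S'(u)\to\infty$. Since $d(1/S')=2\mu\,dM$,
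\begin{equation}\label{slope}
2S'(u)\int_u^\infty|\mu|\,dM=1\qquad\text{for large }u.
\end{equation}
Write $k(\eta)=\inf_{q\ge0}\{K(q)+\eta q\}$. If $\lambda<\infty$, then \eqref{slope} gives $\limsup_{u\to\infty}g_0'(u)\le\lambda$, so $\ell_b(C)\le k(\lambda)$. If $\lambda=\infty$, the same bound holds because $k(\infty)=K(0)$.

For $\eta=0$ or $0<\eta<\lambda$, choose a continuous $w$ with $0\le w\le c_0$ that equals $c_0$ near $a$ and $\eta|\mu|$ near $\infty$. By \eqref{slope}, $g[w]'=\eta$ near $\infty$. Hence $g[w]^+=O(1+c_0)$, the function $w$ is collectable, and $\ell_b(c_1+Gw)=k(\eta)$. This settles the case $\lambda=0$.

Let $\lambda>0$ and $\eta\uparrow\lambda$. If $k(\eta)$ stays bounded, then near-minimizers $q$ stay bounded, and they tend to $0$ when $\lambda=\infty$. Lower semicontinuity of $K$ gives $\lim k(\eta)\ge k(\lambda)$, which is also true when $k(\eta)$ is unbounded. Therefore $\sup_w\ell_b(c_1+Gw)\ge k(\lambda)\ge\ell_b(C)$, and all three quantities are equal.
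\end{proof}

It remains to construct policies. Besides $(y,z)$-cycles we use two building blocks, each of finite mean length and cost.

A {\em transfer}\/ from $x$ to $x'$ places a fixed list of orders given by Condition~\ref{model}(c), if $x<x'$, and then waits until the level is $x'$. An {\em idle cycle}\/ starts and ends at $a\in\cE$ and contains no orders. If $a$ is exit, it lasts one unit of time. If $a$ is regular, it runs until the level has hit $x_0$ and returned to $a$. In the regular case the upward passage has mean occupation measure $2[S(x_0)-S(v)]^+M(dv)$, and adding \eqref{green} gives $2[S(x_0)-S(a)]M$. In both cases, therefore, the mean occupation measure is $\theta_0\pi$ for some $\theta_0\in(0,\infty)$.

\begin{prop}\label{realize}
Let $(\mu_0,\mu_1)$ be balanced, $m\ge0$ and $\cJ(\mu_0,\mu_1)+\kappa m<\infty$. There is a policy for which, as $t\to\infty$,
\begin{gather*}
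\mu_{0,t}\to\mu_0\text{ weakly},\quad \mu_{1,t}\to\mu_1\text{ vaguely},\quad \mu_{1,t}(\cR)\to\mu_1(\cR)+m,\\
\mu_{0,t}(c_0)+\mu_{1,t}(c_1)\to\cJ(\mu_0,\mu_1)+\kappa m.
\end{gather*}
The same limits hold almost surely for the sample path averages. If $c_1$ is finite and continuous and $\mu_1$ does not charge the diagonal, all orders can be taken to have positive size.
\end{prop}

\begin{proof}
For a pair $f=(f_0,f_1)$ of nonnegative functions, set
$$Z_f(t)=\int_0^tf_0(X(s))\,ds+\sum_kI_{\{\tau_k\le t\}}f_1(y_k,z_k).$$
Let $\cF$ be the countable family consisting of $(1,0)$, $(0,1)$, $(c_0,c_1)$ and the pairs $(f_0,0)$ and $(0,f_1)$, where $f_0$ and $f_1$ run through countable sets of nonnegative $C_c$ functions that determine vague convergence. Each member of $\cF$ is dominated by a multiple of $(1+c_0,c_1)$.

If $m>0$, choose $\omega_j\in\cR$ leaving every compact set, with $C(\omega_j)$ finite and tending to $\kappa$. When $c_1$ is finite and continuous, these points can be taken off the diagonal. If $m=0$, omit all terms containing $\omega_j$. Put
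$$v_f=\mu_0(f_0)+\mu_1(f_1)+m\lim_{j\to\infty}(Gf_0+f_1)(\omega_j).$$
Since $B\zeta(\omega_j)\to0$ by Lemma~\ref{basic}, the limit here is $\kappa$ for $(c_0,c_1)$, is $1$ for $(0,1)$, and is $0$ for the other members of $\cF$. It thus suffices to make $Z_f(t)/t$ and $\EE[Z_f(t)]/t$ converge to $v_f$, the former almost surely, for all $f\in\cF$.

{\em Step 1: loops.} Suppose $\mu_1\ne0$. The strong law, applied to a sample from $\mu_1/\mu_1(\cR)$, provides points $\xi_1,\xi_2,\ldots$ with $C(\xi_i)<\infty$ and
$$\frac{\mu_1(\cR)}{j}\sum_{i=1}^j(Gf_0+f_1)(\xi_i)\to\mu_1(Gf_0+f_1),\qquad f\in\cF.$$
They may be taken off the diagonal if $\mu_1$ does not charge it. If $\mu_1=0$, omit these points.

For integers $j$ and $L$, form a {\em loop}\/ that starts and ends at $x_0$ and consists of the following blocks, joined by transfers that do not depend on $L$:
\begin{itemize}
\item $\lfloor L\mu_1(\cR)/j\rfloor$ $\xi_i$-cycles, for each $i\le j$;
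\item $\lfloor Lp/\theta_0\rfloor$ idle cycles;
\item $\lfloor Lm\rfloor$ $\omega_j$-cycles.
\end{itemize}
Divide the mean increment of $Z_f$ over this loop by $L$, and let first $L\to\infty$ and then $j\to\infty$. By \eqref{green} and balance, the limit is $v_f$. Since $v_{(1,0)}=1$, a diagonal choice gives loops ${\cal L}_1,{\cal L}_2,\ldots$, with lengths $\Delta^{(n)}$ and integrable increments $Z_f^{(n)}$, such that
\begin{equation}\label{ratio}
\EE[\Delta^{(n)}]\ge1,\qquad \EE[Z_f^{(n)}]/\EE[\Delta^{(n)}]\to v_f\quad(f\in\cF).
\end{equation}

{\em Step 2: the policy.} By integrability and the strong law, there are constants $D_n\ge1$ with two properties. First, $\EE[(\Delta^{(n)}-D_n)^+]\le1/n$. Second, for a sequence of independent repetitions of ${\cal L}_n$, the following event has probability at least $1-2^{-n}$: for the first $n$ members $f$ of $\cF$ and all $i\ge1$, the sum of the first $i$ increments of $Z_f$ is within $D_n+i/n$ of its mean.

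The policy runs ${\cal L}_1$, then ${\cal L}_2$, and so on, repeating ${\cal L}_n$ exactly $\lceil n(D_1+\cdots+D_{n+1})\rceil$ times. Let the $k^{\rm th}$ loop that is run have type $n(k)$, length $\Delta_k$ and increments $Z_{f,k}$. The loops are independent by the strong Markov property. The choice of the numbers of repetitions gives
\begin{equation}\label{slow}
\sum_{n\le n(k)}D_n+\sum_{i\le k}\frac1{n(i)}=o(k).
\end{equation}

{\em Step 3: almost sure limits.} Put $d_k=\sum_{i\le k}\EE[\Delta_i]$, so that $d_k\ge k$. The Borel--Cantelli lemma and \eqref{slow} show that $\sum_{i\le k}(Z_{f,i}-\EE[Z_{f,i}])=o(k)$ almost surely. By \eqref{ratio}, $d_k^{-1}\sum_{i\le k}Z_{f,i}\to v_f$. In particular $d_k^{-1}\sum_{i\le k}\Delta_i\to1$. Moreover $d_{k+1}/d_k\to1$, since $\EE[\Delta_k]\le D_{n(k)}+1=o(k)$. As $Z_f$ is nondecreasing, $Z_f(t)/t\to v_f$ almost surely.

{\em Step 4: expected limits.} Let $N=\min\{k:\Delta_1+\cdots+\Delta_k>t\}$. The event $\{N\ge k\}$ is independent of the $k^{\rm th}$ loop. For every $j$,
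$$\sum_{k\le N\wedge j}(\Delta_k\wedge D_{n(k)})\le t+D_{n(N\wedge j)}.$$
Taking expectations gives
$$\EE[d_{N\wedge j}]\le t+\EE\Big[D_{n(N\wedge j)}+\sum_{k\le N\wedge j}\frac1{n(k)}\Big].$$
By \eqref{slow}, for each $\epsilon\in(0,1)$ the last expectation is at most $\epsilon\EE[d_{N\wedge j}]+L_\epsilon$, where $L_\epsilon$ does not depend on $t$ or $j$. Letting $j\to\infty$, we find that $\limsup_t\EE[d_N]/t\le1$. By \eqref{ratio},
$$\EE[Z_f(t)]\le\sum_k\EE[Z_{f,k}]\,\PP(N\ge k)\le(v_f+\epsilon)\,\EE[d_N]+O(1).$$
Hence $\limsup_t\EE[Z_f(t)]/t\le v_f$. Step 3 and Fatou's lemma give the matching lower bound.
\end{proof}

\section{Rare Stockpiles}\label{sec-rare}
The policies of Proposition~\ref{realize} pay the full holding cost of every order they place. Without Condition~\ref{upper}, a policy may be able to avoid doing so, and the price of lost mass can fall below $\kappa$.

\begin{thm}\label{rare}
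Assume Condition~\ref{model}, and let $b$ be natural.
\begin{description}
\item[(a)] Suppose that $b=\infty$, $c_1(y,z)=K(z-y)$, $\mu\le0$ near $\infty$, and $c_0(x)=o(x)$ as $x\to\infty$. Suppose also that $J^*=F_0^*$, as is always the case when $a$ is natural. Then for every $m\ge0$,
$$V(m)=J^*+m\inf_{q\ge0}K(q),$$
and this value is attained.
\item[(b)] Suppose that $c_0$ is nondecreasing near $b$. For the given diffusion and holding cost, the following are equivalent:
\begin{enumerate}
\item $g_0(x)=O(U(x))$ as $x\to b$;
\item $V(m)=J^*+\kappa m$ for all $m\ge0$ and every $c_1$ satisfying Condition~\ref{model}(c);
\item for every finite continuous $c_1\ge k_1$ such that $c_1+Bg_0$ is inf-compact, all policies of finite cost have tight ordering measures.
\end{enumerate}
\end{description}
\end{thm}

Both parts rest on one construction. Fix $y<z$ in $\cE$ with $c_1(y,z)<\infty$, and for $x\ge y$ set
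$$H(x)=\sup_{t\ge1}\frac1t\,\EE_x\int_0^{t\wedge T_y}c_0(X_0(s))\,ds.$$
A {\em ladder}\/ is a finite list of consecutive orders of finite cost, the first of which starts at $y$.

\begin{prop}\label{ladder}
Let $b$ be natural. Suppose there are ladders, the $n^{\rm th}$ having $N_n$ orders and ending at $x_n$, such that as $n\to\infty$:
\begin{description}
\item[(i)] $N_n\to\infty$ and $H(x_n)/N_n\to0$;
\item[(ii)] the ordering cost of the ladder, divided by $N_n$, tends to $\gamma<\infty$;
\item[(iii)] for each compact $\Gamma\subset\cR$, the fraction of its orders that lie in $\Gamma$ tends to $0$.
\end{description}
Then for each $m>0$ there is a policy with $J_0(\tau,Y)\le F_0(y,z)+\gamma m$ and $\mu_{1,t}(\Gamma^c)\to m$ for all sufficiently large compact $\Gamma$. With probability one, this policy eventually runs only $(y,z)$-cycles.
\end{prop}

\begin{proof}
Put $\theta=B\zeta(y,z)$ and $p_n=m\theta/N_n$. Passing to a subsequence, we may assume that $p_n\le\frac12$ and
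\begin{equation}\label{summable}
\sum_np_n(1+H(x_n))<\infty.
\end{equation}
The policy begins with a transfer to $y$ and then runs $(y,z)$-cycles. Let the $n^{\rm th}$ cycle have starting time $R_n$, length $\Delta_n$ and maximum level $\bar X_n$. Fix $D$ with $\PP(\Delta_1\le D)>\frac12$. For $v\ge z$ we have $\PP(\bar X_n\ge v)=[S(z)-S(y)]/[S(v)-S(y)]$, so the law of $\bar X_n$ has no atoms. We can therefore choose $h_n$ so that
$$E_n=\{\Delta_n\le D,\ \bar X_n>h_n\}$$
has probability $p_n$. If $E_n$ occurs, the policy places the orders of ladder $n$ at the end of cycle $n$. It then waits for the level to return to $y$ before it starts the next cycle.

By \eqref{summable}, almost surely only finitely many ladders are used, so $R_n/n\to\theta$ almost surely. The number of cycles begun by time $t$ is dominated by the renewal count of the independent, identically distributed lengths $\Delta_n$. Fatou's lemma and the elementary renewal theorem give $t^{-1}\sum_n\PP(R_n\le t)\to1/\theta$. Consequently, for each convergent real sequence $(\alpha_n)$,
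\begin{equation}\label{abel}
t^{-1}\sum_n\alpha_n\PP(R_n\le t)\to\theta^{-1}\lim_n\alpha_n.
\end{equation}

The event $E_n$ is independent of $R_n$. The probability that ladder $n$ has been used by time $t$ therefore lies between $p_n\PP(R_n\le t-D)$ and $p_n\PP(R_n\le t)$. Recall that $p_nN_n=m\theta$. By \eqref{abel} and (iii), $\mu_{1,t}(\Gamma^c)\to m$ for each compact $\Gamma$ containing $(y,z)$. By \eqref{abel} and (ii), the orders in the ladders add $\gamma m$ to the average cost.

The expected cost of the cycles up to time $t$ is at most $C(y,z)\sum_n\PP(R_n\le t)$, so they contribute at most $F_0(y,z)$. For $t\ge1$, the expected holding cost incurred by time $t$ during the descents from the ladders is at most
$$\sum_np_n\min\{tH(x_n),\,Bg_0(y,x_n)\}.$$
This is $o(t)$ by \eqref{summable} and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rare}]
(a) Theorem~\ref{main}(a) applies with $\inf K$ in place of $k_1$ and gives the lower bound. Attainment for $m=0$ is part of Theorem~\ref{main}(b). If $K(0)=\inf K$, then $\kappa=K(0)$, and that result also gives attainment for $m>0$.

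Otherwise, choose $q_n>0$ with $K(q_n)$ finite and tending to $\inf K$, and let $(y,z)$ minimize $F_0$. Take $r>y$ with $\mu\le0$ on $[r,\infty)$. For $x\ge r$, the process $X_0(s\wedge T_r)-r$ is a nonnegative supermartingale under $\PP_x$. For each $\epsilon>0$ there is an $L_\epsilon$ with $c_0(v)\le\epsilon(v-r)+L_\epsilon$ for $v\ge r$. Splitting the path at $T_r$ gives
$$H(x)\le\epsilon(x-r)+L_\epsilon+Bg_0(y,r).$$
Thus $H(x)=o(x)$. Let ladder $n$ consist of $N_n$ orders of size $q_n$, with $N_n\ge n$ so large that $N_nq_n\ge n$ and $H(y+N_nq_n)\le N_n/n$. Proposition~\ref{ladder} applies with $\gamma=\inf K$.

(b) Theorem~\ref{main}(c) shows that 1 implies 2, and 3 is contained in the case $\kappa=\infty$ of 2.

Suppose that 1 fails. Then $U(x_n)/g_0(x_n)\to0$ for some $x_n\uparrow b$. Take $y=x_0$ and any $z\in(x_0,b)$. For every $T\ge1$ we have $H(x)\le\max\{e^TU(x),g_0(x)/T\}$, so $H(x_n)/g_0(x_n)\to0$. Passing to a subsequence, we may assume that $g_0(x_n)$ is strictly increasing and
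$$g_0(x_n)\ge n^2(1+H(x_n)).$$
Choose a continuous nondecreasing $\varphi\ge0$ on $[0,\infty)$ with $\varphi(g_0(x_n))=n$, and define
$$c_1(u,v)=k_1+\big(\varphi(|g_0(u)|)-Bg_0(u,v)\big)^+,\qquad (u,v)\in\cR.$$
Then $C(u,v)=k_1+\max\{\varphi(|g_0(u)|),Bg_0(u,v)\}$. Both $g_0(u)$ and $g_0(v)$ are bounded on each sublevel set of $C$, so $C$ is inf-compact by Lemma~\ref{basic}.

Let ladder $n$ go from $x_0$ to $x_n$ in $N_n=\lfloor g_0(x_n)/n\rfloor$ orders with equal values of $Bg_0$. This common value is at least $n$. Hence each order costs exactly $k_1$, and for large $n$ none of them lies in a given compact set. Also $N_n\ge n(1+H(x_n))-1$. Proposition~\ref{ladder} now produces a policy of finite cost whose ordering measures are not tight, so 3 fails.
\end{proof}

\begin{rem}[Final Comments]
A minimum order quantity need not restore tightness even when the holding cost grows linearly. Consider the geometric Brownian motion $dX_0=-\alpha X_0\,dt+\sigma X_0\,dW$ on $(0,\infty)$, with $c_0(x)=k_3x+k_4x^{-\beta}$ and all constants positive. Let $c_1(y,z)=K(z-y)$ satisfy Condition~\ref{model}(c). Condition~\ref{upper}(iii) holds with $\lambda=k_3/\alpha$, and $\ell_a(C)\ge K(0)$ because orders near $0$ are small. Theorem~\ref{main} and Proposition~\ref{collect} give
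$$V(m)=J^*+m\inf_{q\ge0}\{K(q)+k_3q/\alpha\},$$
which is finite for every such $K$.

We have not determined $V$ for every model satisfying Condition~\ref{model}. When neither Condition~\ref{upper} nor Theorem~\ref{rare}(a) applies, Propositions~\ref{lower} and~\ref{realize} still give
$$J^*+m\min\{\ell_a(C),\ell_b(c_1)\}\le V(m)\le J^*+\kappa m.$$
The second case of Proposition~\ref{bm} attains the lower bound while the upper bound is infinite. The third case attains the upper bound while the lower bound is finite. Thus neither bound is exact in general.
\end{rem}

\end{document}
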